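# ON PSEUDOCONVEX FUNCTIONS AS VALUES OF FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative convex function divided by a positive concave one is pseudoconvex. We prove a converse that uses one auxiliary variable. Let $f$ be pseudoconvex, with locally Lipschitz derivative, on an open convex subset of a Banach space. Then on every compact convex subset $C$ we have $f(x)=\inf_{s>0}P(x,s)/s$ with $P$ jointly convex, and the infimum is attained wherever $f(x)>\min_C f$. For locally Lipschitz functions, we determine the least possible range of the denominator. We also show that the auxiliary variable and the Lipschitz modulus are both needed.

**Résumé.** Toute fonction pseudoconvexe à dérivée localement lipschitzienne sur un ouvert convexe est, sur chaque partie convexe compacte, la valeur d'un programme fractionnaire convexe à une variable auxiliaire. Nous précisons les limites de cette représentation.

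## 1. Introduction

Ratios are the standard examples of the pseudoconvex functions of Mangasarian [11]. Hassouni and Jaddar [8, Proposition 5.1] prove, in a nonsmooth setting, that $p/q$ is pseudoconvex when $p\ge0$ is convex and $q>0$ is concave. We ask the converse question: *does every pseudoconvex function come from such a ratio?* We have not found it in the literature.

Two lines of earlier work are close to it. Fenchel [7] and Kannai [10] study when an increasing change of scale makes a function convex. This can fail for analytic functions without critical points [2]. On the other hand, a differentiable function is pseudoconvex exactly when
$$f(z)-f(x)\ge\gamma(x,z)\langle\nabla f(x),z-x\rangle$$
for some positive function $\gamma$ of two points. See [9], the pseudolinear case in [5], and the related tilted convexity in [13]. For a ratio one can take $\gamma(x,z)=q(x)/q(z)$, as Nishioka records in [12, Theorem 8]. We show that a factorization $\gamma(x,z)=w(x)/w(z)$ yields a representation
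$$f(x)=\min_{s>0}\frac{P(x,s)}{s},\qquad P\text{ convex},$$
and we construct $w$ under a one-sided regularity assumption.

Section 2 contains the definitions. In section 3 we characterize the locally Lipschitz functions that have such a representation with $1\le s\le M$. In section 4 we represent every locally Lipschitz, locally semiconcave pseudoconvex function on compact convex sets, with an infimum in place of the minimum at the minimizers. No curvature of the level sets and no change of scale is required. Section 5 shows that the auxiliary variable is needed, that no modulus of continuity weaker than Lipschitz suffices for the derivative, and that semiconvexity cannot replace semiconcavity. Section 6 gives a convex reformulation and a duality theorem.

## 2. Definitions and auxiliary results

Throughout, $O$ is an open convex subset of a real Banach space $X$, and $B$ is the closed unit ball. The function $f:O\to\mathbb R$ is locally Lipschitz, and $\partial f$ is its Clarke subdifferential [6]. For $x^*\in\partial f(x)$ and $z\in O$ we have
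$$\langle x^*,z-x\rangle\le\limsup_{x'\to x,\ t\downarrow0}\frac{f(x'+t(z-x'))-f(x')}{t}.\tag{1}$$

The function $f$ is *pseudoconvex* if $f(z)<f(x)$ implies $\langle x^*,z-x\rangle<0$ for all $x^*\in\partial f(x)$. It is then quasiconvex, its critical points are global minimizers, and
$$f(z)\le f(x)\ \Longrightarrow\ \langle x^*,z-x\rangle\le0\quad\text{for all }x^*\in\partial f(x);\tag{2}$$
see [8, Theorem 3.1 and Proposition 3.2]. Indeed, if $z$ is not a minimizer, it is a limit of points with smaller values. If it is a minimizer, (2) follows from (1) and quasiconvexity.

We call $f$ *semiconcave* with constant $L>0$ on an open convex set if, on that set,
$$f((1-t)x+tz)\ge(1-t)f(x)+tf(z)-\tfrac L2t(1-t)\|z-x\|^2\qquad(0\le t\le1).$$
This holds for functions with $L$-Lipschitz derivative and for finite-valued infima of such functions. Applying (1) to $-f$ gives
$$f(z)\le f(x)+\langle x^*,z-x\rangle+\tfrac L2\|z-x\|^2\quad\text{for all }x^*\in\partial f(x).\tag{3}$$

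**Definition 2.1.** A function $F$ on a convex set $C\subset X$ is a *fractional value function* if
$$F(x)=\min\Big\{\frac{p(x,y)}{q(x,y)}:\ (x,y)\in D\Big\}\qquad(x\in C),$$
with the minimum attained. Here $D$ is a convex subset of $C\times Y$ for some vector space $Y$, the function $p$ is convex, $q$ is concave and positive, and either $p\ge0$ or $q$ is affine. Given a minimizer $y(x)$ for each $x$, we call $w(x)=q(x,y(x))$ a *denominator* of $F$.

**Lemma 2.1.** *Let $F$ be a fractional value function on $O$ with denominator $w$. For $\lambda\in F(O)$ put $h_\lambda(z)=\inf_y(p-\lambda q)(z,y)$. Then $h_\lambda$ is finite and convex, vanishes on $\{F=\lambda\}$, and satisfies*
$$h_\lambda\le w\,(F-\lambda).\tag{4}$$
*Moreover, for $x\in O$, $(z,y)\in D$ and $0<t<1$,*
$$\frac{F(x+t(z-x))-F(x)}{t}\le\frac{p(z,y)-F(x)q(z,y)}{(1-t)w(x)+tq(z,y)}.\tag{5}$$

*Proof.* In both cases of the definition $p-\lambda q$ is convex, hence so is $h_\lambda$. Taking $y=y(z)$ gives (4), and clearly $h_\lambda\ge0$ on $\{F=\lambda\}$. A convex function that is finite at an interior point of its domain never equals $-\infty$. To obtain (5), evaluate $p/q$ at $(1-t)(x,y(x))+t(z,y)$. □

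The next lemma goes in the opposite direction.

**Lemma 2.2.** *Suppose that each $x$ in a nonempty set $E\subset O$ is assigned $x^*\in X^*$ and $w(x)>0$ such that*
$$w(y)\langle y^*,x-y\rangle\le w(x)\big(f(x)-f(y)\big)\qquad(x,y\in E).\tag{6}$$
*Put $A_y(x,s)=sf(y)+w(y)\langle y^*,x-y\rangle$ and $P=\sup_{y\in E}A_y$. Then $P$ is convex, and for $x\in E$ we have $P(x,s)\ge sf(x)$, with equality at $s=w(x)$.*

*Proof.* Each $A_y$ is affine, and $A_x(x,s)=sf(x)$. Inequality (6) says that $A_y(x,w(x))\le w(x)f(x)$. □

We also need an extension theorem of Azagra and Mudarra.

**Theorem 2.1.** [3] *Let $E$ be a subset of a Hilbert space $H$. Suppose that $\psi:E\to\mathbb R$ and $G:E\to H$ satisfy, for some $c>0$,*
$$\psi(a)-\psi(b)-\langle G(b),a-b\rangle\ge c\|G(a)-G(b)\|^2\qquad(a,b\in E).$$
*Then $\psi$ has a convex extension to $H$ whose gradient is Lipschitz and equals $G$ on $E$.*

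## 3. Characterizations of fractional value functions

Let $\mathcal G$ be the graph of $\partial f$, and suppose that $f$ is pseudoconvex. For $a=(x,x^*)$ and $b=(z,z^*)$ in $\mathcal G$ with $f(x)<f(z)$, we have $\langle z^*,z-x\rangle>0$, and we set
$$c(a,b)=\max\Big\{\frac{\langle x^*,z-x\rangle}{f(z)-f(x)},\ \frac{f(z)-f(x)}{\langle z^*,z-x\rangle}\Big\}.$$
A *chain* is a finite sequence $a_0,\dots,a_N$ in $\mathcal G$ along which $f$ strictly increases. Define
$$\kappa(f)=\sup_{\text{chains}}\ \prod_{i=1}^Nc(a_{i-1},a_i)\in[1,+\infty],$$
where the empty product is $1$.

**Theorem 3.1.** *Let $f$ be locally Lipschitz on $O$ and let $M\ge1$. The following are equivalent.*

**i)** *$f$ is a fractional value function with a denominator taking values in $[1,M]$.*

**ii)** *$f(x)=\min_{1\le s\le M}P(x,s)/s$ on $O$, for some convex $P:X\times\mathbb R\to\mathbb R\cup\{+\infty\}$.*

**iii)** *There is $W:\mathcal G\to[1,M]$ such that, for all $a=(x,x^*)$ and $b=(z,z^*)$ in $\mathcal G$,*
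$$W(a)\langle x^*,z-x\rangle\le W(b)\big(f(z)-f(x)\big).$$

**iv)** *$f$ is pseudoconvex and $\kappa(f)\le M$.*

*Proof.* The implication ii) ⇒ i) is clear. For iii) ⇒ ii), choose one subgradient at each point and apply Lemma 2.2.

i) ⇒ iii). Let $w_-(x)$ and $w_+(x)$ be the lower and upper limits of $w(x')$ as $x'\to x$, with $x'=x$ allowed. Fix $a=(x,x^*)$ and put $\lambda=f(x)$. By (1) and (5),
$$\langle x^*,z-x\rangle\le\max\Big\{\frac{h_\lambda(z)}{w_-(x)},\frac{h_\lambda(z)}{w_+(x)}\Big\}\qquad(z\in O).$$
Thus the two convex functions $h_\lambda-w_\pm(x)\langle x^*,\cdot-x\rangle$ have a nonnegative maximum on $O$. By separation in $\mathbb R^2$, some convex combination of them is nonnegative. This gives $W(a)\in[w_-(x),w_+(x)]$ with
$$W(a)\langle x^*,z-x\rangle\le h_\lambda(z)\qquad(z\in O).$$
By (4), $h_\lambda$ is locally bounded above, hence continuous. Passing to the limit in (4) gives $h_\lambda(z)\le s(f(z)-\lambda)$ for $s=w_\pm(z)$, and therefore for $s=W(b)$.

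iii) ⇔ iv). Assertion iii) implies pseudoconvexity, so assume that $f$ is pseudoconvex. When $f(x)=f(z)$, the inequality in iii) holds by (2). When $f(x)<f(z)$, the inequalities for $(a,b)$ and $(b,a)$ together say that
$$W(b)\ge c(a,b)W(a).$$
Multiplying along a chain gives $\kappa(f)\le M$. Conversely, if $\kappa(f)\le M$, let $W(b)$ be the supremum of the products over all chains ending at $b$. Then $1\le W\le M$, and appending $b$ to the chains ending at $a$ gives $W(b)\ge c(a,b)W(a)$. □

The supremum over chains is a multiplicative version of the constructions of Rockafellar [14] and Afriat [1]. Note that $\kappa(f)=1$ exactly when $f$ is convex.

As an example, take $f=x_1/q$ with $q=x_1+x_2$ on $(1,2)^2$, the objective of problem $(\mathcal P_2)$ in [8]. Both terms in $c(a,b)$ equal $q(z)/q(x)$, so $\kappa(f)=2$. No auxiliary variables can reduce the ratio $\sup q/\inf q=2$.

## 4. Representation of pseudoconvex functions

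The representation rests on a comparison between a difference of values and the distance to a supporting hyperplane. The error in this comparison is of second order.

**Lemma 4.1.** *Let $f$ be pseudoconvex, and let $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ be nonzero. Put*
$$\sigma=\|x^*\|,\qquad u_y=y^*/\|y^*\|,\qquad\Delta=f(x)-f(y).$$
*Suppose that $x+(3\sigma/L)B\subset O$ and that (3) holds for $z$ in this ball. Let $R\ge0$, with $\|x-y\|\le R$ if $\Delta>0$. Then for every $k\ge2L/\sigma^2+4L^2R/\sigma^3$,*
$$\sigma\langle u_y,x-y\rangle\le\begin{cases}\Delta\,(1+k\Delta)&\text{if }\Delta\ge0,\\ \Delta/(1+k|\Delta|)&\text{if }\Delta\le0.\end{cases}\tag{7}$$

*Proof.* By (2) and (3), every $v$ with $\|v\|\le3\sigma/L$ satisfies
$$\langle x^*,v\rangle+\tfrac L2\|v\|^2\le-\Delta\ \Longrightarrow\ \langle u_y,x-y\rangle\le-\langle u_y,v\rangle.\tag{8}$$

Suppose that $\Delta\le0$. Put $\rho=|\Delta|/(\sigma(1+k|\Delta|))$, so that $\rho\le1/(k\sigma)\le\sigma/(2L)$. We have
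$$\sigma\rho+\tfrac L2\rho^2\le\sigma\rho\Big(1+\frac{L|\Delta|}{2\sigma^2}\Big)\le|\Delta|.$$
Hence (8) applies to all $v\in\rho B$, and gives $\langle u_y,x-y\rangle\le-\rho$.

Suppose that $0<\Delta<\sigma^2/(2L)$. Take a unit vector $e$ with $\sigma':=\langle x^*,e\rangle>\sqrt{2L\Delta}$. The smaller root $\rho$ of $\sigma'\rho-L\rho^2/2=\Delta$ satisfies $\rho\le\sigma'/L$ and $\rho\le2\Delta/\sigma'$. With $v=-\rho e$, (8) gives
$$\sigma'\langle u_y,x-y\rangle\le\sigma'\rho\le\Delta+2L\Delta^2/\sigma'^2 .$$
Now let $\sigma'\to\sigma$.

Finally, if $\Delta\ge\sigma^2/(2L)$, the left side of (7) is at most $\sigma R\le k\Delta^2$. □

**Theorem 4.1.** *Let $f$ be pseudoconvex, Lipschitz and semiconcave on $O$. Let $C$ be a nonempty bounded convex set with $C+\delta B\subset O$ for some $\delta>0$. Suppose that $\|x^*\|\ge m>0$ whenever $x\in C$ and $x^*\in\partial f(x)$. Then there are $M\ge1$ and a continuous convex $P:X\times\mathbb R\to\mathbb R$ such that*
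$$f(x)=\min_{s>0}\frac{P(x,s)}s=\min_{1\le s\le M}\frac{P(x,s)}s\qquad(x\in C).$$
*If $X$ is a Hilbert space, $P$ can be chosen with Lipschitz gradient.*

*Proof.* Let $\Gamma$ be a Lipschitz constant of $f$, and increase the semiconcavity constant $L$ so that $3\Gamma/L\le\delta$. Put $R=\operatorname{diam}C$ and $k=2L/m^2+4L^2R/m^3$. Choose $x^*\in\partial f(x)$ for each $x\in C$, and set
$$\varphi(t)=\Gamma e^{2k(t-\inf_Cf)},\qquad w(x)=\frac{\varphi(f(x))}{\|x^*\|}.$$
Since $f$ is bounded on $C$, we have $1\le w\le M$ for some $M$. In the notation of Lemma 4.1, the right side of (6) minus its left side is
$$d(x,y)=\varphi(f(y))\Big(\frac{\Delta e^{2k\Delta}}{\sigma}-\langle u_y,x-y\rangle\Big).$$
We have $e^{2k\Delta}\ge1+2k\Delta$ for $\Delta\ge0$, and $e^{2k\Delta}\le(1+2k|\Delta|)^{-1}$ for $\Delta\le0$. As $\Delta$ is bounded, (7) gives
$$d(x,y)\ge c_1\Delta^2.\tag{9}$$
Here and below the constants $c_i>0$ do not depend on $x,y\in C$. Lemma 2.2 now gives the representation. The function $P$ is finite and Lipschitz, because the coefficients of the $A_y$ are bounded.

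Let $X$ be a Hilbert space. For $|\Delta|\le m^2/(4L)$, apply (8) to
$$v=\frac{-x^*+\sqrt{\sigma^2-2L\Delta}\ u_y}{L}.$$
This vector has norm at most $3\sigma/L$, and it satisfies the hypothesis of (8) with equality. We obtain
$$\langle u_y,x-y\rangle\le-\frac{\sigma}{2L}\|u_x-u_y\|^2+\frac{\sigma-\sqrt{\sigma^2-2L\Delta}}{L}.$$
The last term is $\Delta/\sigma+O(\Delta^2)$, so
$$d(x,y)\ge c_2\|u_x-u_y\|^2-c_3\Delta^2 .$$
After increasing $c_3$, this also holds for $|\Delta|>m^2/(4L)$, since $d\ge0$ and $\|u_x-u_y\|\le2$. The gradient of $A_x$ is $(\varphi(f(x))u_x,\ f(x))$. Combining the last inequality with (9) therefore gives
$$d(x,y)\ge c_4\|\nabla A_x-\nabla A_y\|^2 .$$
This is the hypothesis of Theorem 2.1 for the points $(x,w(x))$, the values $w(x)f(x)$ and the gradients $\nabla A_x$. The resulting convex function $P$ lies above its tangent planes $A_x$. Hence $P(x,s)\ge sf(x)$ for $x\in C$, with equality at $s=w(x)$. □

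The exponential factor is borrowed from classical convexification. There it multiplies the gradient, whereas here it multiplies the unit normal. The next statement shows that semiconcavity is exactly the condition for a smooth numerator.

**Corollary 4.1.** *Let $X$ be a Hilbert space, let $f$ be locally Lipschitz, and let $0\notin\partial f(x_0)$. The following are equivalent.*

**i)** *$f$ is pseudoconvex and semiconcave on a neighbourhood of $x_0$.*

**ii)** *Near $x_0$, $f(x)=\min_{1\le s\le M}P(x,s)/s$ for some $M$ and some convex $P$ with Lipschitz gradient.*

*Proof.* The graph of $\partial f$ is closed, so subgradients near $x_0$ are bounded away from $0$. Theorem 4.1 on a small ball gives i) ⇒ ii). Under ii), $f$ is pseudoconvex by Theorem 3.1. It is semiconcave because it is an infimum of functions with uniformly Lipschitz gradients. □

We now allow critical points. The following theorem covers every compact convex $C\subset O$. It also covers $C=O=\mathbb R^n$ when the sublevel sets are bounded.

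**Theorem 4.2.** *Let $f$ be locally Lipschitz, pseudoconvex and locally semiconcave on $O$. Let $C\subset O$ be nonempty and convex, with $\{x\in C:f(x)\le t\}$ compact for every $t\in f(C)$. Then there is a convex $P:X\times\mathbb R\to\mathbb R\cup\{+\infty\}$ such that*
$$f(x)=\inf_{s>0}\frac{P(x,s)}s\qquad(x\in C).$$
*The infimum is attained whenever $f(x)>\min_Cf$.*

*Proof.* Put $\alpha=\min_Cf$ and $E=\{x\in C:f(x)>\alpha\}$. If $E$ is empty, take $P=\alpha s$. Otherwise $I=f(E)$ is an interval. Choose $x^*\in\partial f(x)$ for each $x\in E$; it is nonzero by pseudoconvexity.

Let $J\subset I$ be a compact interval. On balls of a fixed radius centred in the compact set $C\cap f^{-1}(J)$, the function $f$ has uniform Lipschitz and semiconcavity constants. On that compact set $\|x^*\|$ is bounded away from $0$, since the graph of $\partial f$ is closed. The points of $C$ with smaller values form a bounded set. By Lemma 4.1, the least $k(x)\ge1$ for which (7) holds for all $y\in E$ is therefore bounded on $C\cap f^{-1}(J)$.

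Define $K$ on $I$ by
$$\frac1{K(t)}=\inf_{x\in E}\Big(\frac1{k(x)}+|t-f(x)|\Big).$$
The right side is positive and $1$-Lipschitz. Thus $|K'|\le K^2$ almost everywhere, and $K(f(x))\ge k(x)$. Let $\varphi>0$ solve $\varphi'=K\varphi$. Since $\varphi''=(K^2+K')\varphi$ and $(1/\varphi)''=(K^2-K')/\varphi$ almost everywhere, both $\varphi$ and $1/\varphi$ are convex. Their tangent lines at $r\in I$ give
$$\frac{\varphi(t)}{\varphi(r)}\ge1+K(r)(t-r),\qquad\frac{\varphi(r)}{\varphi(t)}\ge1+K(r)(r-t).\tag{10}$$
Take $r=f(x)$ and $t=f(y)$. Then (7) and (10) yield (6) on $E$, with $w(x)=\varphi(f(x))/\|x^*\|$. Put $P=\max\{\alpha s,\ \sup_{y\in E}A_y\}$. Lemma 2.2 proves the assertion on $E$.

Let $x\in C$ with $f(x)=\alpha$, and let $r\in I$. Choose $\rho>0$ such that $x+\rho B\subset O$ and $f\le r$ on this ball. By (2), $A_y(x,s)\le sr$ if $f(y)\le r$, and
$$A_y(x,s)\le sf(y)-\rho\,\varphi(f(y))\quad\text{if }f(y)>r.$$
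By (10), there is $c>0$ with $\varphi(t)\ge c(t-\alpha)$ for $t\ge r$. Hence $\alpha\le P(x,s)/s\le r$ for $0<s\le c\rho$. Let $r\downarrow\alpha$. □

## 5. Limits of the representation

In this section $X=\mathbb R^n$, and $\theta$ denotes an arbitrary strictly increasing function. We use the following standard fact. If a finite convex function is affine on a relatively open convex set, then it has the same subdifferential at all points of that set.

We begin with the example of Arrow and Enthoven [2], written in other affine coordinates. On $\{x_2>0\}$ it is analytic and pseudoconvex, and its representation is explicit:
$$f(x)=x_1+\sqrt{x_1^2+x_2}=\min_{s>0}\frac{(x_1+s)^2+x_2}{2s}.$$

**Proposition 5.1.** *For this $f$, there is no nonempty open convex set on which $\theta\circ f=p/q$ with $p$ convex, $q$ concave and positive, and either $p\ge0$ or $q$ affine.*

*Proof.* Suppose there is one. We work on a small rectangle in the coordinates $(x_1,t)$, where $t=f(x)>x_1$. The level sets are the segments $x_2=t^2-2tx_1$. On each of them $p=\theta(t)q$, and either $\theta(t)>0$ or $q$ is affine. So both functions are affine on each segment:
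$$q=a(t)+b(t)x_1,\qquad p=\theta(t)\big(a(t)+b(t)x_1\big).$$
The functions $a,b,\theta$ are locally Lipschitz, because $p$ and $q$ are. For almost every $t$, the gradients of $p$ and $q$ therefore exist along the segment, and they are constant on it. Since
$$\frac{\partial q}{\partial x_2}=\frac{a'(t)+b'(t)x_1}{2(t-x_1)},$$
we get $a'+tb'=0$. In the same way $(\theta a)'+t(\theta b)'=0$, whence $\theta'(t)\,(a+tb)=0$.

Thus $a+tb=0$ on the set where $\theta'>0$, which has positive measure. Almost everywhere on that set, $0=(a+tb)'=b$. Then $a=0$ too, contrary to $q>0$. □

The remaining obstructions persist with any number of auxiliary variables. When $\theta\circ f$ is a fractional value function, we write $H_t=h_{\theta(t)}$. This convex function vanishes on $\{f=t\}$ and is negative on $\{f<t\}$.

**Lemma 5.1.** *Let $\theta\circ f$ be a fractional value function on an open convex set $U$, with denominator $w$. Let $S\subset U$ be a segment along which $f$ strictly increases in the direction $e$. If $x,z\in S$ and $f(x)<f(z)$, then*
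$$w(x)\langle\xi,e\rangle\le w(z)\langle\eta,e\rangle\qquad\text{for }\xi\in\partial H_{f(x)}(x),\ \eta\in\partial H_{f(z)}(z).$$
*Consequently $\langle\cdot,e\rangle$ is constant on $\partial H_{f(x)}(x)$ for all but countably many $x\in S$.*

*Proof.* By (4),
$$w(x)\langle\xi,z-x\rangle\le w(x)w(z)\big(\theta(f(z))-\theta(f(x))\big)\le w(z)\langle\eta,z-x\rangle.$$
So the intervals $w(x)\langle\partial H_{f(x)}(x),e\rangle$ have disjoint interiors, and only countably many of them are nondegenerate. □

**Proposition 5.2.** *Let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a pseudoconvex $C^1$ function $f$ on $(-1,1)\times\mathbb R$, whose gradient never vanishes and locally has modulus $O(\omega)$, such that no $\theta\circ f$ is a fractional value function on any nonempty open convex set.*

*Proof.* Consider the Banach space of bounded functions on $\mathbb R$ with modulus $O(\omega)$. The functions $\omega(1/j)\sin jt$ are bounded in this space, while their variation on any fixed interval tends to infinity. By Baire's theorem, some element of the space has unbounded variation on every interval. Scale it to have absolute value at most $1/2$, and let $a$ be a primitive.

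Define $t=f(x)$ by $x_2=t+x_1a(t)$. Then
$$\nabla f(x)=\frac{(-a(t),1)}{1+x_1a'(t)}$$
has the required modulus. Moreover $\langle\nabla f(x),z-x\rangle$ has the sign of $f(z)-t$, so $f$ is pseudoconvex.

Suppose that $\theta\circ f$ is a fractional value function on an open convex set $U$. Choose two vertical segments in $U$, with abscissas $\alpha_1\ne\alpha_2$, on which $f$ runs through the same open interval $J$. Let $w_j(t)$ be the denominator at the point of level $t$ on the $j$-th segment.

The set $\partial H_t$ is constant along the level segment $\{f=t\}\cap U$, and it consists of positive multiples of $(-a(t),1)$. By Lemma 5.1, there is a set $T$ of full measure in $J$ on which this subdifferential is a single vector $c(t)(-a(t),1)$ and $\theta$ is differentiable.

For $t\in T$ and $f(x)=t$, letting the step in (5) tend to $0$ shows that $w(x)\theta'(t)\nabla f(x)\in\partial H_t(x)$. Hence $w_j(t)\theta'(t)=c(t)(1+\alpha_ja'(t))$, and
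$$\frac{1+\alpha_1a'(t)}{1+\alpha_2a'(t)}=\frac{c(t)w_1(t)}{c(t)w_2(t)}\qquad(t\in T).$$
By Lemma 5.1, the positive functions $cw_1$ and $cw_2$ are nondecreasing on $T$. So $a'$ has bounded variation on $T\cap J'$ for each compact interval $J'\subset J$. By continuity it has bounded variation on $J'$, a contradiction. □

We turn to the maximum of two linear fractional functions. It is pseudoconvex and locally semiconvex on the set where both denominators are positive.

**Theorem 5.1.** *Let $a_1,b_1,a_2,b_2$ be affine functions on $\mathbb R^n$. Put $f_i=a_i/b_i$ and $f=\max\{f_1,f_2\}$. Suppose that at $x_0$ we have $b_1,b_2>0$ and $f_1=f_2$, and that $\nabla f_1(x_0),\nabla f_2(x_0)$ are linearly independent. The following are equivalent.*

**i)** *$f$ is a fractional value function near $x_0$.*

**ii)** *Some $\theta\circ f$ is a fractional value function near $x_0$.*

**iii)** *The functions $a_1,b_1,a_2,b_2$ are linearly dependent.*

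*Proof.* Put $t_0=f(x_0)$ and $\ell_i^t=a_i-tb_i$. Clearly i) implies ii).

ii) ⇒ iii). Let ii) hold on an open convex neighbourhood $U$ where $b_1,b_2>0$, and suppose that the four functions are independent. For $t$ near $t_0$, the gradients of $\ell_1^t$ and $\ell_2^t$ are independent. The level set $\{f=t\}$ then has two flat faces, which meet along
$$L_t=\{x\in U:\ell_1^t(x)=\ell_2^t(x)=0\}.$$
On the $i$-th face, $H_t$ has a subgradient $c_i(t)\nabla\ell_i^t$ with $c_i(t)>0$. Both vectors remain subgradients at every point of $L_t$.

Recall that an affine function vanishing on a nonempty relatively open part of the common zero set of some affine functions is a linear combination of them. By independence, $b_1/b_2$ therefore takes at least two values on $L_{t_0}$.

Let $\rho$ be such a value, taken at $x'$. The affine subspace $N=\{a_1=\rho a_2,\ b_1=\rho b_2\}$ contains $x'$, and $\ell_1^t=\rho\ell_2^t$ on $N$ for all $t$. By independence again, $\ell_2^{t_0}$ does not vanish identically on $N$. Choose a direction $e$ of $N$ with $\langle\nabla\ell_2^{t_0},e\rangle>0$.

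Along a short segment through $x'$ in this direction, $f=f_1=f_2$ strictly increases. Lemma 5.1 gives
$$c_1(t)\langle\nabla\ell_1^t,e\rangle=c_2(t)\langle\nabla\ell_2^t,e\rangle,$$
that is, $c_2(t)=\rho c_1(t)$, for all but countably many $t$ near $t_0$. This cannot hold for two different values of $\rho$.

iii) ⇒ i). Write the dependence as
$$\alpha_1a_1+\beta_1b_1=\alpha_2a_2+\beta_2b_2=:g.$$
Both pairs $(\alpha_i,\beta_i)$ are nonzero, since neither $f_i$ is constant. With $\gamma_i(t)=\alpha_it+\beta_i$ we have $g=\gamma_i(f_i)b_i$. If $g(x_0)=0$, then $g=\alpha_i\ell_i^{t_0}$ with $\alpha_i\neq0$ for both $i$, which contradicts the independence of the gradients.

We may therefore assume that $\gamma_1,\gamma_2>0$ on a compact interval $J$ around $t_0$. Take $K\ge\max_J|\gamma_i'|/\gamma_i$ for $i=1,2$. For $t\in J$, the map $r\mapsto(r-t)/\gamma_i(r)$ increases on $J$. Hence, near $x_0$,
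$$\gamma_i(t)\ell_i^t=g\,\frac{\gamma_i(t)(f_i-t)}{\gamma_i(f_i)}\le g\,\frac{\gamma_i(t)(f-t)}{\gamma_i(f)}\le g\,e^{K(f-t)}(f-t).$$
The convex function
$$P(x,s)=\max_{i=1,2,\ t\in J}\big(st+e^{Kt}\gamma_i(t)\ell_i^t(x)\big)$$
is at least $sf(x)$, as one sees by taking $t=f(x)$ and an active index $i$. By the preceding inequality it equals $sf(x)$ at $s=g(x)e^{Kf(x)}$. □

Condition iii) always holds in the plane. In $\mathbb R^3$ it fails for $\max\{x_1,\ x_2/x_3\}$ at $(1,1,1)$. So Theorem 4.1 becomes false if semiconcavity is replaced by semiconvexity.

## 6. Applications to pseudoconvex programming

Let $f$, $C$, $P$ and $M$ be as in Theorem 4.1, and let $w:C\to[1,M]$ be a denominator. The transformation of Charnes and Cooper [4] and Schaible [15] now applies to $f$, and so does convex duality.

**Proposition 6.1.** *Under the assumptions of Theorem 4.1, the following hold.*

**i)** *The function $\Phi(z,\tau)=\tau P(z/\tau,1/\tau)$ is convex on $X\times(0,\infty)$, and $f(x)=\min_{\tau>0}\Phi(\tau x,\tau)$ for $x\in C$.*

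**ii)** *If $g_1,\dots,g_N:C\to\mathbb R$ are convex and are all negative at some common point, then*
$$\inf\{f(x):x\in C,\ g_i(x)\le0\ \forall i\}=\max_{\mu\ge0}\ \inf_{x\in C}\Big(f(x)+\frac1{w(x)}\sum_i\mu_ig_i(x)\Big).$$

*Proof.* The function $\Phi$ is an affine restriction of the perspective of $P$, and $\Phi(\tau x,\tau)=P(x,s)/s$ for $s=1/\tau$. This proves i).

Let $\lambda$ be the left side of ii). The convex function $P(x,s)-\lambda s$ is nonnegative on the feasible part of $C\times[1,M]$. By the Lagrange multiplier theorem under Slater's condition, there is $\mu\ge0$ with
$$P(x,s)-\lambda s+\sum_i\mu_ig_i(x)\ge0\quad\text{on }C\times[1,M].$$
Taking $s=w(x)$ shows that the right side is at least $\lambda$. The reverse inequality follows by restricting to feasible points. □

By i), the sublevel sets of $f$ in $C$ are central projections of those of a convex function, and minimizing $f$ over any convex subset of $C$ is a convex program on a cone. In ii), the same weight $w$ serves for every choice of constraints.

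As an illustration, minimize $\sqrt x$ on $C=[1,9]$ subject to $4-x\le0$. The optimal value is $2$, while the ordinary Lagrangian dual has value $7/4$. Here one can take $P(x,s)=x+s^2/4$ and $w(x)=2\sqrt x$. With $\mu=1$, the function in ii) is $\sqrt x/2+2/\sqrt x$, whose minimum is $2$.
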